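\documentclass[conference]{IEEEtran}
\usepackage[letterpaper, left=0.75in, right=0.75in, bottom=0.8in, top=0.75in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Poi{\mathrm{Poi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Non-Submodularity and Limited Information Need Not Compound in Cell-Based Multi-Agent Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The benefit of search is a sum, over the cells of a map, of a monotone but not necessarily concave function of the number of visits. Existing guarantees treat it as an arbitrary set function, and they multiply the loss due to non-submodularity by the loss due to missing messages. We show that for objectives of this form a team need only pay the larger of the two losses. Suppose that each cell has generalized curvature at most $\alpha$ and inverse generalized curvature at most $\beta$, and that the communication graph has fractional clique cover number $k$. Greedy planning with modified cell rewards then attains the ratio $\min\{1-\beta,\,1-\alpha k/(k+1)\}$. For every integer $k$, no deterministic local rule does better. For centralized planning under any matroid constraint we obtain $\min\{1-\beta,\,1-\alpha/e\}$ in polynomial time, and we prove that improving on this is NP-hard. With the curvature reported for a subsea survey and $k=2$, the guarantee rises from $0.045$ to $0.275$.
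\end{abstract}

\section{INTRODUCTION}
Jointly optimal paths for a search team are usually too expensive to compute. A common alternative is the \textit{greedy algorithm}, in which agents plan one after another and each responds to the earlier plans that have reached it. Two difficulties arise underwater. Messages are lost, and the expected reduction in Bayes risk, known as the \textit{benefit of search}, is not submodular.

For a monotone submodular objective, the greedy algorithm attains half of the optimum under a matroid constraint \cite{fisher}. The ratio improves to $1/(1+\alpha)$ when the curvature is $\alpha$ \cite{conforti}, and the best ratio available in polynomial time is $1-\alpha/e$ \cite{svw}. Limited information is studied in \cite{gharesifard,grimsman,sun} and surveyed in \cite{dutta}. In particular, \cite{grimsman} proves the ratio $1/(1+k^*(G))$, where $k^*(G)$ is the fractional clique cover number of the communication graph $G$. Without submodularity, a bound $\beta$ on the inverse generalized curvature gives the ratio $(1-\beta)/(2-\beta)$ \cite{gatmiry,nong}. A bound on the submodularity ratio alone gives the greedy algorithm no constant guarantee over matroids \cite{zhang}.

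Biggs, McMahon, Baldoni, and Stilwell \cite{biggs} treat both difficulties together. When each planning step is solved to within a factor $\eta$, they prove the ratios
\begin{equation}\label{eq.old}
\frac{1-\beta}{\eta+(1-\beta)\alpha}
\quad\text{and}\quad
\frac{(1-\beta)^2}{(1-\beta)^2+\xi\, k^*(G)}
\end{equation}
for full and limited information respectively, where $\xi=\eta-(1-\alpha)(1-\beta)$. The two losses multiply in the second bound.

The objective to which \cite{biggs} applies these bounds has structure that their proofs do not use. It is a sum over cells, each term depends only on a number of visits, and $\alpha$ and $\beta$ are measured one cell at a time. We ask whether the two losses must compound for an objective of this form, and we find that they need not.

\textbf{Contributions:} Our first contribution, Theorem \ref{thm.local}, is a change to the table of cell rewards under which sequential planning guarantees
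\begin{equation*}
\min\left\{\frac{1-\beta}{\eta},\ \frac{1-\alpha}{\eta}+\frac{\alpha}{1+\eta k^*(G)}\right\}.
\end{equation*}
The first term does not involve the graph and the second does not involve $\beta$. Thus, up to a threshold that grows as communication degrades, non-submodularity costs nothing. Theorem \ref{thm.lower} gives matching impossibility results for $\eta=1$, and Theorem \ref{thm.free} gives a bound that can remain positive when $\beta=1$. Our second contribution, Theorem \ref{thm.central}, shows that non-submodularity does not compound with computational hardness either. The best polynomial-time ratio under a matroid constraint is exactly $\min\{1-\beta,1-\alpha/e\}$ unless P${}={}$NP (NP${}={}$RP for randomized algorithms).

Apart from \cite{biggs}, the work nearest to our first contribution is that of Konda, Chandan, Grimsman, and Marden \cite{konda}. They design cell rewards for one round of planning with full information, characterize the best design by a linear program, and obtain $1-\alpha/2$ for concave cells. This is the case $\beta=0$, $\eta=k^*(G)=1$ of our formula. Designs for the equilibria of games with concave or convex cells appear in \cite{paccagnan}. We take the cell-by-cell style of analysis from these papers and the averaging over cliques from \cite{grimsman}. Our rewards are built from concave envelopes, a classical device in separable optimization (see \cite{udell}). What we add is an analysis that charges the two losses to disjoint parts of the value of a cell.

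The work nearest to our second contribution is that of Barman, Fawzi, and Ferm\'e \cite{barman}, who determine the approximability of concave cells by comparing visit counts with Poisson variables. We use their relax-and-round scheme, and our reduction follows \cite{feige,dudycz,barman}. Their comparison requires concavity, and the new ingredient is Lemma \ref{lem.round}, which replaces it. For general objectives with submodularity ratio $\gamma$ under a cardinality constraint, the greedy ratio is $(1-e^{-\alpha\gamma})/\alpha$ \cite{bian}, and $1-e^{-\gamma}$ is optimal for polynomially many value queries when $\alpha=1$ \cite{harshaw}. With $\gamma=1-\beta$, our ratio is strictly larger whenever $\alpha>0$ and $0<\beta<1$.

\textbf{Paper Overview:} Section \ref{sec.prelim} fixes the planning model, and Section \ref{sec.objective} describes the objectives. Section \ref{sec.bounds} states the results, which Section \ref{sec.search} applies to the benefit of search. Section \ref{sec.concl} concludes, and the appendices contain the proofs.

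\section{Mathematical Preliminaries}\label{sec.prelim}
We follow the notation of \cite{biggs}. The agents $\mathcal{A}=\{1,\ldots,N\}$ plan in numerical order. Agent $i$ selects a path $x_i$ from a finite nonempty set $\mathcal{X}_i$, and the ground set $\mathcal{V}$ is the disjoint union of these sets. Selecting one path per agent is a simple partition matroid constraint. We write $x$ for the joint plan produced and $x^*$ for an optimal one.

We identify a path with the set of cells that it measures. In particular, we assume throughout that a single path measures a cell at most once, so repeated visits come from different paths. For $\mathcal{S}\subseteq\mathcal{V}$, let $n_h(\mathcal{S})$ be the number of paths in $\mathcal{S}$ that contain the cell $h$.

Agent $i$ receives the plans $x_{\mathcal{N}_i}$ of a set $\mathcal{N}_i\subseteq\{1,\ldots,i-1\}$. These sets define the graph $G$. A \textit{clique} is a set of agents in which each member hears all earlier members.

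\begin{definition}[Fractional Clique Cover Number]
The number $k^*(G)\geq1$ is the least value of $\sum_C y_C$ over nonnegative weights on the cliques $C$ such that $\sum_{C\ni i}y_C\geq1$ for every agent $i$.
\end{definition}

\begin{definition}[Local Rule]
A local rule selects $x_i$ as a function of $i$, the graph $G$, the map with the value of every number of visits to every cell, the set $\mathcal{X}_i$, and the plans $x_{\mathcal{N}_i}$. A randomized local rule may also use shared random bits, and is judged by its expected value. Running time is unrestricted.
\end{definition}

We write $(t)_+=\max\{t,0\}$, and $\Poi(\mu)$ denotes a Poisson variable with mean $\mu$.

\section{Properties of the Objective Function}\label{sec.objective}
\begin{definition}[Cell-Based Objective]
A \textit{profile} is a nondecreasing function $\varphi:\{0,\ldots,N\}\to\R$ with $\varphi(0)=0$. An objective is cell-based if
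\begin{equation}
f(\mathcal{S})=\sum_h f_h(n_h(\mathcal{S}))
\end{equation}
for all feasible $\mathcal{S}$, where $h$ ranges over finitely many cells and each $f_h$ is a profile.
\end{definition}

\begin{definition}[Curvature of a Profile]\label{def.curv}
Let $\alpha,\beta\in[0,1]$ and $d(n)=\varphi(n)-\varphi(n-1)$. We call $\varphi$ an $(\alpha,\beta)$-profile if, whenever $1\leq n\leq m\leq N$,
\begin{equation}\label{eq.curv}
d(m)\geq(1-\alpha)d(n),\qquad d(n)\geq(1-\beta)d(m).
\end{equation}
\end{definition}

These are the generalized curvature and inverse generalized curvature of \cite{bogunovic}, imposed on a single cell. They are the quantities tabulated in \cite{biggs} and substituted there into \eqref{eq.old}. The curvatures of the sum $f$ can be smaller than those of its cells, and all our comparisons use the cell values.

Two profiles serve as extreme cases:
\begin{align}
\psi_\alpha(n)&=(1-\alpha)n+\alpha\min\{n,1\},\\
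\chi_\beta(n)&=n-\beta\min\{n,1\}.
\end{align}
Every nonnegative multiple of either is an $(\alpha,\beta)$-profile.

\begin{definition}[Envelope]
The envelope $\hat\varphi$ is the least concave function on $[0,N]$ that dominates $\varphi$. Its slopes are $s(n)=\hat\varphi(n)-\hat\varphi(n-1)$ for $1\leq n\leq N$.
\end{definition}

The envelope is piecewise linear, and its slopes are nonnegative and nonincreasing. It agrees with $\varphi$ at $0$, at $N$, and at every $n$ with $s(n)>s(n+1)$.

\section{Bounds for Planning with a Cell-Based Objective Function}\label{sec.bounds}
Fix $\theta\in[0,1]$ and let $s_h$ denote the slopes of $\hat f_h$. We assign to the $n^{\text{th}}$ visit to cell $h$ the reward
\begin{equation}
p_h(n)=\max\{s_h(n),\ \theta s_h(1)\}.
\end{equation}
Under the \textit{envelope rule}, agent $i$ scores a path $v$ by
\begin{equation}
U_i(v)=\sum_{h\in v}p_h\big(n_h(x_{\mathcal{N}_i})+1\big)
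\end{equation}
and selects any $x_i\in\mathcal{X}_i$ with
\begin{equation}\label{eq.eta}
\eta\,U_i(x_i)\geq\max_{v\in\mathcal{X}_i}U_i(v),
\end{equation}
where $\eta\geq1$. The ordinary greedy algorithm has the same form, with the increments of $f_h$ in place of $p_h$. The same single-agent planner and the same messages can therefore be used.

\subsection{Suboptimality of Sequential Planning with Limited Information}
\begin{theorem}\label{thm.local}
Let every $f_h$ be an $(\alpha,\beta)$-profile, let $k\geq k^*(G)$, and put
\begin{equation}\label{eq.theta}
\rho_0=\frac{1-\alpha}{\eta}+\frac{\alpha}{1+\eta k},\qquad
\theta=\frac{1-\alpha}{\eta\rho_0}.
\end{equation}
Every plan $x$ produced by the envelope rule satisfies
\begin{equation}\label{eq.main}
f(x)\geq\min\left\{\frac{1-\beta}{\eta},\ \rho_0\right\}f(x^*).
\end{equation}
\end{theorem}
Appendix \ref{ap.local} contains the proof. It bounds each profile by a supporting line at the final visit count. Lost messages cause overcounting only of the intercept of this line, which is paid for by the visits up to the first point of contact. Non-concavity matters only for the visits after that point.

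The rule never uses $\beta$. When $\alpha=1$ we have $\theta=0$, so it does not use $G$ or $\eta$ either. In that case \eqref{eq.main} equals the submodular guarantee $1/(1+\eta k^*(G))$ whenever
\begin{equation}\label{eq.threshold}
\frac{1}{1-\beta}\leq k^*(G)+\frac1\eta .
\end{equation}
For example, with full information and exact planning, the classical ratio $1/2$ holds for all $\beta\leq1/2$.

The change of rewards is necessary. Let $\beta<1$, and take two cells $h_1,h_2$ with profiles $\min\{n,m\}$ and $\eta\chi_\beta/(1-\beta)$. Let $G$ consist of $k$ disjoint cliques, each with $m$ agents who choose between $\{h_1\}$ and $\{h_2\}$. Append to the first clique $m$ agents whose only path is $\{h_1\}$. Under the ordinary greedy algorithm every agent with a choice may take $h_1$, since it sees the gains $1$ and $\eta$. Then $f(x)=m$ and $f(x^*)\geq m+\eta(km-\beta)/(1-\beta)$. As $m$ grows the ratio falls to $(1-\beta)/(1-\beta+\eta k)$, so the losses do multiply.

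\subsection{Limits on All Local Rules}
\begin{theorem}\label{thm.lower}
Consider cell-based objectives with $(\alpha,\beta)$-profiles and $N\geq2$ agents.
\begin{enumerate}[i)]
\item On any graph, no randomized local rule guarantees a ratio above $(1-\beta)N/(N-\beta)$.
\item On the complete graph, no randomized local rule guarantees a ratio above $1-\alpha+\alpha(N+1)/(2N)$.
\item On a disjoint union of $k<N$ nonempty cliques, no deterministic local rule guarantees a ratio above $1-\alpha+\alpha/(1+k)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{ap.lower}. The graphs in (iii) have $k^*(G)=k$. Letting $N$ grow, we conclude that for every integer $k\geq1$ the best ratio of a deterministic local rule over graphs with $k^*(G)=k$ is exactly
\begin{equation}
\min\left\{1-\beta,\ 1-\frac{\alpha k}{k+1}\right\}.
\end{equation}
Randomization does not improve this when $k=1$, or when the first term is the smaller one.

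\subsection{A Bound without Curvature}
One worthless visit followed by a useful one forces $\beta=1$. The bounds \eqref{eq.old} and \eqref{eq.main} then vanish, but the envelope rule can still perform well.
\begin{theorem}\label{thm.free}
Let $\lambda\geq1$ satisfy $\hat f_h(n)\leq\lambda f_h(n)$ for all cells $h$ and integers $0\leq n\leq N$. The envelope rule with $\theta=0$ guarantees
\begin{equation}
f(x)\geq\frac{f(x^*)}{1+\eta\,(k^*(G)+\lambda-1)}.
\end{equation}
\end{theorem}
This is also proved in Appendix \ref{ap.local}. Treating the envelopes simply as a submodular approximation of $f$ would give the denominator $\lambda(1+\eta k^*(G))$. Here the two losses add instead.

\subsection{Suboptimality of Centralized Planning}
We now let a central planner choose an independent set of an arbitrary matroid of rank $N$ on $\mathcal{V}$. The paths and the rational profile values are listed explicitly, and the matroid is given by an independence oracle.
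\begin{theorem}\label{thm.central}
Let every $f_h$ be an $(\alpha,\beta)$-profile, and put
\begin{equation}
\rho_c=\min\{1-\beta,\ 1-\alpha/e\}.
\end{equation}
\begin{enumerate}[i)]
\item A randomized polynomial-time algorithm finds an independent set $x$ with $\E f(x)\geq\rho_c f(x^*)$. For a simple partition matroid it can be made deterministic.
\item For fixed rational $\alpha,\beta$ and any $\varepsilon>0$, attaining the ratio $\rho_c+\varepsilon$ is NP-hard, even for a simple partition matroid.
\end{enumerate}
\end{theorem}
In particular, the ratio $1-1/e$ remains attainable for all $\beta\leq1/e$, and for no larger $\beta$. The proof, in Appendix \ref{ap.central}, rests on the following inequality, which we prove in Appendix \ref{ap.round}.

\begin{lemma}\label{lem.round}
Let $Z$ take values in $\{0,\ldots,N\}$, have mean $\mu$, and satisfy
\begin{equation}\label{eq.poisson}
\E\min\{Z,m\}\geq\E\min\{\Poi(\mu),m\}
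\end{equation}
for all integers $m\geq1$. Then $\E\varphi(Z)\geq\rho_c\,\hat\varphi(\mu)$ for every $(\alpha,\beta)$-profile $\varphi$.
\end{lemma}

\section{Application to the Benefit of Search}\label{sec.search}
Let $r_h(n)$ be the Bayes risk of estimating the number of objects in cell $h$ from $n$ measurements by identical sensors. The benefit of search is the cell-based objective with profiles $f_h(n)=r_h(0)-r_h(n)$.

For data from Boston Harbor, \cite{biggs} sets the gain of every visit after the fourth to zero, obtains $\alpha=1$ and $\beta=0.6564$, and takes $\eta=1.25$. Table \ref{table.compare} compares the guarantees for these values. By \eqref{eq.threshold}, ours coincides with the submodular guarantee once $k^*(G)\geq2.12$. Theorem \ref{thm.central} gives $0.3436$ for a central planner.

\begin{table}[h]
\normalsize
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$k^*(G)$ & 1 & 2 & 3 & 5\\
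\hline
Bounds \eqref{eq.old} & 0.216 & 0.045 & 0.031 & 0.019\\
\hline
Theorem \ref{thm.local} & 0.275 & 0.275 & 0.211 & 0.138\\
\hline
\end{tabular}
\caption{Guarantees for $\alpha=1$, $\beta=0.6564$, and $\eta=1.25$.}
\label{table.compare}
\end{table}

Theorem \ref{thm.free} removes the need to truncate the profiles. Risk is nonnegative, so $\hat f_h\leq r_h(0)$. If the first visit to each cell removes at least a fraction $1/\lambda$ of its risk, the hypothesis of that theorem therefore holds for every $N$.

This is useful because $\beta=1$ does occur in the sensor model of \cite{biggs}. Take one environment type, at most one object, detection probability $D=2/3$, and false alarm parameter $A=1/4$. All nonzero measurements then have the same likelihood ratio. A nonzero measurement has probability $A=1/4$ in an empty cell, and a zero measurement has probability $(1-D)(1-A)=1/4$ in an occupied one. Let an object be present with probability $1/4$, and let underestimates cost $3$ and overestimates cost $1$. Majority vote is then a Bayes estimate, and
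\begin{equation}
r(0)=\tfrac34,\qquad r(1)=r(2)=\tfrac38,\qquad r(3)=\tfrac{15}{64}.
\end{equation}
The second visit is worthless and the third is not, so both bounds in \eqref{eq.old} are zero. On a map of such cells, Theorem \ref{thm.free} applies with $\lambda=2$ and gives the ratio $1/(1+\eta(k^*(G)+1))$.

\section{CONCLUSIONS}\label{sec.concl}
For cell-based objectives, the best guarantee is the smaller of $1-\beta$ and the best guarantee for concave cells. We have shown this for deterministic sequential planning with limited information and for centralized polynomial-time planning. In the sequential case it is attained by changing only the table of cell rewards. Our results do not cover paths that measure a cell repeatedly or teams with unequal sensors. We also leave open, in general, the best sequential ratio for non-integer $k^*(G)$ and for randomized rules with $k^*(G)\geq2$.

\section*{APPENDICES}
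\appendices

\section{Proofs of Theorems \ref{thm.local} and \ref{thm.free}}\label{ap.local}
We begin with an inequality that holds for every $\theta\in[0,1]$. Fix a cell, write $\varphi$ for its profile, and omit the subscript $h$ from $s$ and $p$. Put
\begin{equation*}
n=n_h(x),\qquad n^+=\min\{n+1,N\},\qquad \pi=p(n^+).
\end{equation*}
Let $j$ be the number of indices $t$ with $s(t)>\pi$. Since $s(n^+)\leq\pi$, we have $j<n^+$ and hence $j\leq n$. Either $j=0$ or $s(j)>s(j+1)$, so $\hat\varphi(j)=\varphi(j)$. Since $\pi\geq\theta s(1)$,
\begin{equation}\label{eq.c}
c\triangleq\sum_{t=1}^N(p(t)-\pi)_+=\sum_{t=1}^N(s(t)-\pi)_+=\varphi(j)-\pi j.
\end{equation}
Consequently, for all $0\leq m\leq N$,
\begin{equation}\label{eq.line}
\varphi(m)\leq\sum_{t=1}^m s(t)\leq c+\pi m.
\end{equation}

Every agent $i$ has $n_h(x_{\mathcal{N}_i})+1\leq n^+$, and $p$ is nonincreasing. Every agent therefore sees a reward of at least $\pi$ in this cell. Define
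\begin{equation*}
b_i=p(n_h(x_{\mathcal{N}_i})+1)-\pi\geq0
\end{equation*}
if $h\in x_i$, and $b_i=0$ otherwise. The $t^{\text{th}}$ member of a clique $C$ to visit $h$ has heard of at least $t-1$ earlier visits, so its $b_i$ is at most $(p(t)-\pi)_+$. Thus $\sum_{i\in C}b_i\leq c$, and an optimal fractional clique cover gives
\begin{equation}\label{eq.clique}
\sum_i b_i\leq\sum_C y_C\sum_{i\in C}b_i\leq k^*(G)\,c.
\end{equation}

Restoring the subscripts, we obtain for any $k\geq k^*(G)$
\begin{align}
f(x^*)&\leq\sum_h c_h+\sum_i\sum_{h\in x_i^*}\pi_h\nonumber\\
&\leq\sum_h c_h+\sum_i U_i(x_i^*)\nonumber\\
&\leq\sum_h c_h+\eta\sum_i U_i(x_i)\nonumber\\
&\leq\sum_h\big[(1+\eta k)c_h+\eta\pi_h n_h(x)\big].\label{eq.master}
\end{align}
The four steps use \eqref{eq.line}, the lower bound $\pi_h$ on the rewards seen, \eqref{eq.eta}, and \eqref{eq.clique}. It remains to compare each term of \eqref{eq.master} with $\varphi(n)$.

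\begin{IEEEproof}[Proof of Theorem \ref{thm.local}]
Let $\rho=\min\{(1-\beta)/\eta,\rho_0\}$. By \eqref{eq.master}, it suffices to prove and add the inequalities
\begin{align}
\rho\,[(1+\eta k)c+\eta\pi j]&\leq\varphi(j),\label{eq.head}\\
\rho\,\eta\pi(n-j)&\leq\varphi(n)-\varphi(j).\label{eq.tail}
\end{align}

We have $\pi j\geq\theta s(1)j\geq\theta\varphi(j)$, so \eqref{eq.c} gives $c\leq(1-\theta)\varphi(j)$. Since $k\geq1$,
\begin{align*}
(1+\eta k)c+\eta\pi j&=(1+\eta k-\eta)c+\eta\varphi(j)\\
&\leq[(1+\eta k)(1-\theta)+\eta\theta]\,\varphi(j).
\end{align*}
By \eqref{eq.theta}, the bracket equals $\alpha/\rho_0+(1-\alpha)/\rho_0=1/\rho_0$. This proves \eqref{eq.head}.

For \eqref{eq.tail} we may assume $n>j$. Let $\bar d$ be the mean of $d(j+1),\ldots,d(n)$. We must show that $\bar d\geq\rho\eta\pi$.

Suppose first that $s(n^+)=\pi$, and let $l\geq n^+$ be the last index with $s(l)=\pi$. The envelope has slope $\pi$ on $[j,l]$ and agrees with $\varphi$ at both ends. Hence $\pi$ is the mean of $d(j+1),\ldots,d(l)$. By \eqref{eq.curv}, $(1-\beta)d(t)\leq\bar d$ for every $t>n$. It follows that $\bar d\geq(1-\beta)\pi\geq\rho\eta\pi$.

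Suppose instead that $s(n^+)<\pi$, so that $\pi=\theta s(1)$. The envelope is then not linear, so $\varphi$ is not convex. This forces $\alpha>0$ and hence $\theta<1$. Let $l$ be the last index with $s(l)=s(1)$. Then $l\leq j$ because $s(1)>\pi$, and $s(1)$ is the mean of $d(1),\ldots,d(l)$. By \eqref{eq.curv}, every later increment is at least $(1-\alpha)s(1)$. Therefore
\begin{equation*}
\bar d\geq(1-\alpha)s(1)=\eta\rho_0\theta s(1)\geq\rho\eta\pi,
\end{equation*}
which completes the proof of \eqref{eq.tail}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm.free}]
With $\theta=0$ we have $s(t)=\pi$ for $j<t\leq n^+$. Thus $c+\pi n=\hat\varphi(n)\leq\lambda\varphi(n)$. Also $c\leq\varphi(j)\leq\varphi(n)$. Taking $k=k^*(G)$,
\begin{align*}
(1+\eta k)c+\eta\pi n&=(1+\eta k-\eta)c+\eta(c+\pi n)\\
&\leq[1+\eta(k+\lambda-1)]\,\varphi(n).
\end{align*}
Substituting this into \eqref{eq.master} gives the result.
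\end{IEEEproof}

\section{Proof of Theorem \ref{thm.lower}}\label{ap.lower}
\begin{IEEEproof}
Parts (i) and (ii) use a shrinking pool of options, as in lower bounds for online allocation \cite{kvv,kpv}. Draw $(j_1^*,\ldots,j_N^*)$ uniformly from $\{1,\ldots,M\}^N$. In both constructions the map is fixed, $\mathcal{X}_i$ depends only on $j_1^*,\ldots,j_{i-1}^*$, and the choice of agent $i$ determines an index $j_i\in\{1,\ldots,M\}$. This index is independent of $j_i^*$. Hence the event
\begin{equation*}
B=\{j_i\neq j_i^*\text{ for all }i\}
\end{equation*}
has probability at least $1-N/M$. We show that $f(x)/f(x^*)$ obeys the stated bound on $B$. Some fixed instance then has an expected ratio at most $N/M$ above that bound, and $M$ is arbitrary.

(i) The cells are the strings in $\{1,\ldots,M\}^N$, each with profile $\chi_\beta$. Agent $i$ may visit any single cell whose first $i-1$ entries are $j_1^*,\ldots,j_{i-1}^*$. Let $j_i$ be the $i^{\text{th}}$ entry of the cell it chooses. On $B$ the chosen cells are distinct, so $f(x)=(1-\beta)N$. All agents could have visited $(j_1^*,\ldots,j_N^*)$, for a value of $N-\beta$.

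(ii) Let $\omega\in\{0,1\}^{N\times M}$ have independent entries with $P(\omega_{ij}=1)=1/(N-i+1)$. Each outcome $\omega$ is a cell with profile $P(\omega)\psi_\alpha$. The $j^{\text{th}}$ path of agent $i$ is
\begin{equation*}
v_{ij}=\{\omega:\ \omega_{ij}=1,\ \omega_{lj_l^*}=0\text{ for all }l<i\},
\end{equation*}
and $j_i$ is the index of the path chosen. Every path has probability $1/N$. The paths $v_{ij_i^*}$ are disjoint, so together they have probability $1$ and value $1$.

Suppose that $B$ occurs, and condition on $\omega\in v_{tj_t^*}$. No agent after $t$ visits $\omega$. The agents $i\leq t$ visit it independently with probabilities $1/(N-i+1)$. Thus $\omega$ is unvisited with probability $(N-t)/N$, and
\begin{equation*}
f(x)=1-\alpha+\alpha\sum_{t=1}^N\frac{t}{N^2}=1-\alpha+\alpha\frac{N+1}{2N}.
\end{equation*}

(iii) Take $2k^2$ cells with profile $\psi_\alpha$, and let $J$ consist of the first agent of each clique. An agent in $J$ hears nothing, so its choices between pairs of single-cell paths define a tournament on the cells, in which the chosen cell beats the other.

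If $q$ cells of a tournament each beat fewer than $k$ others, then $q(q-1)/2\leq q(k-1)$, so $q\leq2k-1$. Since $k(2k-1)<2k^2$, some cell $h$ beats at least $k$ others in each of the $k$ tournaments. We can thus choose distinct cells $h_i$, $i\in J$, such that agent $i$ prefers $h$ to $h_i$.

Give each $i\in J$ the paths $\{h\}$ and $\{h_i\}$. Give one other agent only the path $\{h\}$, and give the remaining agents only the empty path. Then $f(x)=(1-\alpha)(k+1)+\alpha$, while $f(x^*)=k+1$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem.round}}\label{ap.round}
\begin{IEEEproof}
By the definition of the envelope, some random variable $Z^*$ on $\{0,\ldots,N\}$ has mean $\mu$ and $\E\varphi(Z^*)=\hat\varphi(\mu)$. Put $g=1-1/e$, and for $1\leq n\leq N$ put
\begin{gather*}
u_n=P(Z\geq n),\qquad w_n=P(Z^*\geq n),\\
z_n=\min\{u_n,\,g w_n\}.
\end{gather*}
The sequences $u$ and $w$ are nonincreasing, and each sums to $\mu$. Moreover, $\E\varphi(Z)=\sum_n d(n)u_n$ and $\hat\varphi(\mu)=\sum_n d(n)w_n$.

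\textit{Step 1.} We claim that for $1\leq m\leq N$,
\begin{equation}\label{eq.prefix}
\sum_{n\leq m}z_n\geq(e-1)\sum_{n\leq m}(w_n-u_n).
\end{equation}
Let $t$ and $\bar u$ be the means of $w_1,\ldots,w_m$ and of $u_1,\ldots,u_m$ respectively. Then $0\leq t\leq1$ and $mt\leq\mu$. By \eqref{eq.poisson},
\begin{equation*}
m\bar u=\E\min\{Z,m\}\geq\E\min\{\Poi(mt),m\}.
\end{equation*}
Equivalently,
\begin{equation}\label{eq.H}
t-\bar u\leq H_m(t)\triangleq\E\big(\Poi(mt)/m-1\big)_+.
\end{equation}
We have $H_m(0)=0$ and $H_m'(t)=P(\Poi(mt)\geq m)$, so $H_m$ is convex. Also, $\Poi(mt)/m$ is distributed as the mean of $m$ independent copies of $\Poi(t)$. A mean of $m+1$ terms is the average of its leave-one-out means, so Jensen's inequality gives $H_{m+1}\leq H_m$.

\textit{Case $m=1$.} Here $u_1\geq1-e^{-w_1}\geq gw_1$. Hence
\begin{equation*}
z_1=gw_1=(e-1)w_1/e\geq(e-1)(w_1-u_1).
\end{equation*}

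\textit{Case $m=2$.} We need $z_1+z_2\geq2(e-1)(t-\bar u)$. Direct calculation gives
\begin{equation*}
H_2(t)=t-1+(1+t)e^{-2t},
\end{equation*}
so $H_2(0.7)<0.12$ and $H_2(1)=2/e^2<1/e$. If $z_2=gw_2$, then convexity gives
\begin{equation*}
z_1+z_2=2(e-1)t/e\geq2(e-1)H_2(t),
\end{equation*}
as required. Otherwise $z_2=u_2\geq(2\bar u-1)_+$, and $z_1=gw_1\geq gt$. For $t\leq0.7$, convexity gives
\begin{equation*}
2(e-1)H_2(t)\leq2(e-1)\tfrac{0.12}{0.7}\,t\leq0.59\,t\leq z_1.
\end{equation*}
For $t\geq0.7$ it suffices that $gt+2\bar u-1\geq2(e-1)(t-\bar u)$. By \eqref{eq.H}, this follows from
\begin{equation*}
2eH_2(t)\leq(2+g)t-1.
\end{equation*}
The left side is convex, so we check only the endpoints. At $t=0.7$ the left side is below $0.66$ and the right side is above $0.84$. At $t=1$ the inequality reads $4/e\leq2-1/e$, which holds.

\textit{Case $m\geq3$.} For $0<\nu\leq3$ we have
\begin{equation*}
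\frac{P(\Poi(\nu)\geq3)}{P(\Poi(\nu)=3)}\leq1+\frac34\sum_{i\geq0}\Big(\frac35\Big)^i<3.
\end{equation*}
Since $tH_3''(t)=3P(\Poi(3t)=3)$, this gives $H_3'(t)\leq tH_3''(t)$ on $(0,1]$. Thus $H_3'(t)/t$ is nondecreasing there, and so is
\begin{equation*}
\frac{H_3(t)}{t^2}=\int_0^1\tau\,\frac{H_3'(\tau t)}{\tau t}\,d\tau.
\end{equation*}
Now $H_3(1)=9/(2e^3)<1/4<1/(e+1)$. Hence
\begin{equation*}
t-\bar u\leq H_3(t)\leq\frac{t^2}{e+t},
\end{equation*}
which rearranges to $t-\bar u\leq\bar u t/e$. Finally, $z_n\geq gu_nw_n$, and Chebyshev's sum inequality for the nonincreasing sequences $u$ and $w$ gives
\begin{equation*}
\frac1m\sum_{n\leq m}z_n\geq g\bar u t=(e-1)\frac{\bar u t}{e}\geq(e-1)(t-\bar u).
\end{equation*}
This proves \eqref{eq.prefix}.

\textit{Step 2.} Put $L_n=u_n-z_n\geq0$ and $F_n=w_n-z_n/g\geq0$. Since $1/g-1=1/(e-1)$, inequality \eqref{eq.prefix} says that every partial sum $D_m=\sum_{n\leq m}(L_n-F_n)$ is nonnegative. Since $u$ and $w$ have equal sums, $D_N=\sum_n z_n/(e-1)$.

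Let $\delta_n=\min_{l\leq n}d(l)$, which is nonincreasing, and let $\kappa=1-\max\{\alpha,\beta\}$. By \eqref{eq.curv}, for every $n$,
\begin{equation*}
d(n)\geq\delta_n\geq(1-\beta)d(n),\qquad\delta_N\geq\kappa\,d(n).
\end{equation*}
Summation by parts gives
\begin{align*}
\sum_n\delta_n(L_n-F_n)&=\sum_{m<N}(\delta_m-\delta_{m+1})D_m+\delta_ND_N\\
&\geq\delta_ND_N.
\end{align*}
Therefore
\begin{align*}
\E\varphi(Z)&\geq\sum_n d(n)z_n+\sum_n\delta_nL_n\\
&\geq\sum_n d(n)z_n+\sum_n\delta_nF_n+\frac{\delta_N}{e-1}\sum_n z_n\\
&\geq\sum_n d(n)\Big[\Big(g+\frac{\kappa}{e}\Big)\frac{z_n}{g}+(1-\beta)F_n\Big].
\end{align*}
Both $g+\kappa/e=1-\max\{\alpha,\beta\}/e$ and $1-\beta$ are at least $\rho_c$. Since $z_n/g+F_n=w_n$, the last sum is at least $\rho_c\hat\varphi(\mu)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm.central}}\label{ap.central}
We use three published results.
\begin{enumerate}[(a)]
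\item If $Z$ is a sum of independent Bernoulli variables and has mean $\mu$, then $\E\phi(Z)\geq\E\phi(\Poi(\mu))$ for concave $\phi$ \cite[Lemma 2.2]{barman}.
\item Given a point $y$ in the base polytope of a matroid, randomized pipage rounding returns in polynomial time a base $x$ with $P(v\in x)=y_v$. It does not consult the objective, and $\E Q(x)\geq\E Q(\mathcal{S}_y)$ for every monotone submodular $Q$. Here $\mathcal{S}_y$ contains each $v$ independently with probability $y_v$ \cite{calinescu}.
\item For every integer $q\geq2$ and every $\delta>0$, there is a constant $R$ for which the following problem is NP-hard \cite[Proposition 3.2]{barman}. The input is a $q$-uniform hypergraph, a label set, and, for each edge $E$ and vertex $i\in E$, a map $\Pi_{E,i}$ from labels to $\{1,\ldots,R\}$. Given a labeling $\ell$ of the vertices, the \textit{images} on $E$ are the $q$ values $\Pi_{E,i}(\ell_i)$. In a YES instance, some labeling makes the images equal on every edge. In a NO instance, every labeling makes them pairwise distinct on at least a $1-\delta$ fraction of the edges. The problem is to tell these cases apart.
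\end{enumerate}

\begin{IEEEproof}
(i) Put $\mu_h(y)=\sum_{v\ni h}y_v$, and maximize $\sum_h\hat f_h(\mu_h(y))$ over the base polytope. Each envelope is the minimum of at most $N$ affine functions, and the polytope has a polynomial-time separation oracle. This is therefore a linear program that can be solved in polynomial time. Its value is at least $f(x^*)$, because by monotonicity $x^*$ may be taken to be a base.

Round an optimal $y$ to $x$ using (b). The count $n_h(x)$ has mean $\mu_h(y)$. The function $\mathcal{S}\mapsto\min\{n_h(\mathcal{S}),m\}$ is monotone and submodular, so (b) and (a) show that $n_h(x)$ satisfies \eqref{eq.poisson}. Lemma \ref{lem.round} gives
\begin{equation*}
\E f(x)\geq\rho_c\sum_h\hat f_h(\mu_h(y))\geq\rho_c f(x^*).
\end{equation*}

For a simple partition matroid, let each agent instead draw its path independently according to $y$. Then (a) applies directly. Conditional expectations of $f$ can be computed by convolving Bernoulli distributions in each cell. We may thus fix the paths one at a time without decreasing the conditional expectation.

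(ii) Fix a profile $\varphi\in\{\psi_\alpha,\chi_\beta\}$ and a distribution $W$ on $\{0,1\}^q$ with rational probabilities whose coordinates all have mean $\zeta$. Let $V_1$ be the expectation of $\varphi$ at the number of ones in a sample from $W$. Let $V_0$ be its expectation at a binomial variable with parameters $q$ and $\zeta$.

Given an instance of (c) with $T$ edges, order the vertices of each edge. Create an agent for each vertex, with one path for each label. For each edge $E$ and each tuple $\omega=(\omega^1,\ldots,\omega^R)$ of vectors in $\{0,1\}^q$, create a cell $(E,\omega)$ with profile
\begin{equation*}
W(\omega^1)\cdots W(\omega^R)\,\varphi.
\end{equation*}
Only vertices of $E$ can visit this cell. If $i$ is the $t^{\text{th}}$ vertex of $E$, its path with label $\ell$ contains $(E,\omega)$ exactly when the $t^{\text{th}}$ entry of $\omega^{\Pi_{E,i}(\ell)}$ is $1$. The construction has polynomial size because $q$ and $R$ are constants.

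If the images on an edge are equal, its agents read the same vector, and its cells contribute $V_1$ in total. If the images are pairwise distinct, they read independent vectors, and the contribution is $V_0$. In every case it is at most $\varphi(q)\leq q$. The optimum is thus at least $TV_1$ in a YES instance and at most $T(V_0+\delta q)$ in a NO instance. Since $\delta$ is arbitrary, attaining any fixed ratio above $V_0/V_1$ is NP-hard.

First take $\varphi=\psi_\alpha$, and let $W$ be uniform on the unit vectors, so that $\zeta=1/q$. Then, as $q\to\infty$,
\begin{equation*}
V_0/V_1=1-\alpha(1-1/q)^q\longrightarrow1-\alpha/e.
\end{equation*}
Next take $\varphi=\chi_\beta$, and let $W$ give the all-ones vector with probability $\zeta=1/q^2$ and the zero vector otherwise. Then
\begin{equation*}
\frac{V_0}{V_1}=\frac{q\zeta-\beta\,(1-(1-\zeta)^q)}{\zeta(q-\beta)}\longrightarrow1-\beta.
\end{equation*}
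Choosing the construction with the smaller limit and a sufficiently large $q$ completes the proof.
\end{IEEEproof}

\end{document}
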